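# Distributed Constrained Optimization with Delayed Subgradients under Deterministic Adaptive Quantization: Without Private Memory the Optimal Dimension-Free Rate Is $T^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a time-varying network can minimize a Lipschitz convex function over the Euclidean unit ball when subgradients arrive with delay $\tau$ and pass through deterministic quantizers with $R$ bits per coordinate. The quantizers and query points may adapt in any way to the symbols already sent, but not to earlier unquantized subgradients. When the dimension is large and any subgradient may be returned, we prove that a small error $\epsilon$ takes

$$\Theta\Big((\tau+1)\Big(\frac1{\epsilon^2}+\frac1{(4^R-1)\epsilon^4}\Big)\Big)$$

rounds, with constants depending only on the size and connectivity period of the network. At every fixed data rate, the optimal dimension-free convergence rate in this class is therefore $T^{-1/4}$, and the rate $O(1/\sqrt T)$ needs $\frac12\log_2T-O(1)$ bits per coordinate. The upper bound is attained by mirror descent combined with short *ascent* steps that stabilize the subgradient. If repeated queries return the same subgradient, the answer becomes $\Theta(\epsilon^{-2}(\tau+1+R^{-1}\log(1/\epsilon)))$, which still excludes $O(1/\sqrt T)$ at a fixed data rate.

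**Keywords:** Distributed Optimization, Adaptive Quantization, Delayed Subgradient Information, Lower Bound, Mirror Descent Algorithm.

## 1 Introduction

In distributed optimization, agents minimize the average of their local functions by exchanging messages with neighbors. Links carry finitely many bits per round, and a subgradient may become available only several rounds after it is requested. With exact information, the optimal dimension-free rate for Lipschitz convex problems is $1/\sqrt T$ [14]. A basic question is which quantization mechanisms preserve this rate.

One line of work adapts the quantizer during the run. In [2], the authors analyze a static quantizer, which leaves a residual error. In [3], the authors remove this error with a zooming encoder. In [4], the authors obtain the rate $O(\ln T/\sqrt T)$ on static networks. In [1], Liu, Yu and Ho combine adaptive quantization with mirror descent, delayed subgradients and time-varying networks, and derive the rate $O(1/\sqrt T)$ with a fixed number of quantization levels.

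The algorithm of [1] is deterministic and stores no rounding errors: each agent starts its next step from quantized values only, including its own. However, the mid-value of its quantizer is a mirror step computed from the sender's exact subgradient. A neighbor needs this real vector to decode the message, and it is not counted in the data rate. This leads to the question of the present paper. *What is the best rate for algorithms of this kind when the quantizer must be determined by the symbols already sent?*

Two other mechanisms are known to preserve the rate $1/\sqrt T$. The first is randomized quantization [5]. In [6], the authors show that adaptivity gives essentially no further gain in that setting. The second is error feedback, which keeps the rounding errors in private memory [7, 8]. In [8], the authors also show that EF21 [9], which stores only what has been transmitted, can diverge on a nonsmooth problem.

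The lower bounds for Lipschitz convex problems in [6, 8] are of order $T^{-1/2}$. Deterministic finite-bit methods are studied in [10] for smooth strongly convex problems, and in [11, 12] with regard to the dependence on the dimension. Memory lower bounds such as [13] concern accuracies that are polynomially small in the dimension. To our knowledge, no earlier result excludes a dimension-free rate $1/\sqrt T$ for deterministic adaptive quantizers with a constant number of bits per coordinate.

This paper makes three contributions. All concern deterministic schemes without private memory (Definition 1).

(i) We prove a lower bound of order $\min\{1,((\tau+1)/((4^R-1)T))^{1/4}\}$ for $T>\tau$, in large dimension and under worst-case choice of subgradients. It holds on every network and for all Borel quantizers, with no restriction on the form of the update. In particular, no change of mid-value, stepsize or mirror map gives a decodable version of [1] with a fixed data rate and a dimension-free rate $O(1/\sqrt T)$.

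(ii) We give a matching algorithm for directed $B$-connected networks. Each agent moves its query point slightly uphill along its current quantized estimate. Convexity then forces the quantization errors to be small on average.

(iii) We also determine the dimension-free complexity when repeated queries return the same subgradient, as for differentiable functions. In this case the costs of delay and quantization add, whereas in (i) they multiply.

The lower bounds need a dimension at least of order $NT\ln(NT)$ and symbols of at least $2(NT+1)$ bits, where $N$ is the number of agents. They make no claim about $T\to\infty$ in a fixed dimension.

Section 2 fixes notation and provides a quantizer. Section 3 states the problem and the class of schemes. Section 4 presents the algorithm. Section 5 proves the upper and lower bounds and discusses the choice of data rate. Section 6 concludes, and the Appendix contains two deferred proofs.

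## 2 Notation and Definition

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\gamma_H$ for the standard Gaussian measure on a subspace $H\subset\mathbb R^n$. The subdifferential of a convex function $h$ is monotone: $\langle g-g',y-y'\rangle\ge0$ for $g\in\partial h(y)$ and $g'\in\partial h(y')$. For $0<\delta\le1$, the unit ball of $\mathbb R^m$ contains a $\delta$-net with at most $(3/\delta)^m$ points [16].

### 2.2 Quantization

A quantizer with data rate $R>0$ is a Borel map from $\mathbb R^n$ to an alphabet of $\lfloor 2^{b}\rfloor$ symbols, where $b=nR$. A uniform quantizer with $K+1$ levels per coordinate has $R=\log_2(K+1)$. We put

$$\Lambda=4^R-1,\qquad \kappa=10^{-4}\Lambda .$$

**Lemma 1.** *Let $0<\nu\le1/20$ and $\min\{n,b\}\ge4\log_2(n/\nu)$. There is a Borel map $\widehat Q:\mathbb R^n\to\mathbb R^n$ with at most $2^b$ values such that $\|v-\widehat Q(v)\|\le\|v\|$ for all $v$, and*

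$$(1+\kappa)\|v-\widehat Q(v)\|^2\le\|v\|^2\qquad\text{whenever }\nu\le\|v\|\le1. \tag{2.1}$$

*Proof.* See Appendix A. ∎

## 3 Distributed Optimization over a Time-Varying Network

There are $N$ agents, and their common problem is

$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{i=1}^Nf_i(x).$$

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

**Assumption 2.** The directed communication graphs are $B$-connected: for every integer $c\ge0$, their union over rounds $cB,\dots,(c+1)B-1$ is strongly connected. Each agent knows its label, $N$, $B$ and $\tau$.

**Assumption 3.** The set $\mathcal X$ is compact and convex. There are a differentiable 1-strongly convex function $\phi$ and a point $x(1)\in\mathcal X$ with $V_\phi(x,x(1))\le1/2$ on $\mathcal X$, where $V_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$.

The numerical constants are normalizations, and they imply that $\mathcal X$ has diameter at most 2. In the lower bounds, $\mathcal X$ is the unit ball, which satisfies Assumption 3 with $\phi=\frac12\|\cdot\|^2$ and $x(1)=0$.

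**Definition 1.** A *scheme* is a deterministic protocol of the following form. The record of an agent consists of the symbols it sent or received in earlier rounds. In round $t=0,\dots,T-1$, agent $i$

1. chooses a query point $y_i(t)\in\mathbb R^n$ and a quantizer $Q_{i,t}$ of data rate $R$, both as functions of its record;
2. obtains a subgradient $g_i(t-\tau)\in\partial f_i(y_i(t-\tau))$;
3. broadcasts $Q_{i,t}(g_i(t-\tau))$ to its current out-neighbors.

The points $y_i(-\tau),\dots,y_i(-1)$ are fixed in advance. At the end, each agent computes an output $\hat x_i\in\mathcal X$ from its record. The error is $\max_if(\hat x_i)-\min_{\mathcal X}f$.

A constant quantizer allows an agent to relay information. As in [1], any element of the subdifferential may be returned in Step 2. We call the subgradient information *single-valued* if each agent always obtains the same subgradient at the same point.

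**Remark 1.** Our lower bounds allow two further freedoms. Every record may contain the earlier symbols of all agents, and the outputs may depend on all the exact subgradients obtained. They therefore cover the algorithm of [1], including its average of unquantized states, once its mid-values are replaced by any functions of earlier symbols. They also cover EF21 with a deterministic finite-alphabet compressor and a fixed initial estimate.

**Lemma 2.** *Under Assumption 2, a designated agent can deliver one symbol to all agents in any $NB$ consecutive rounds.*

*Proof.* Order the alphabet and let the other agents start with the smallest symbol. Every agent broadcasts the largest symbol it has seen during these rounds. The rounds contain $N-1$ complete connectivity windows. In each window the set of agents holding the designated symbol grows, unless it already contains everyone. ∎

## 4 Mirror Descent Algorithm with Ascent-Stabilized Quantization

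An agent cannot in general refine a coarse subgradient by repeating its query, since at a kink the next answer may be a different vector. Algorithm 1 moves the query point so that large changes of the subgradient cannot continue for long.

Given $\epsilon\in(0,1)$, set

$$\nu=\frac{\epsilon}{20},\quad D=\Big\lceil\frac1{\kappa\nu^2}\Big\rceil,\quad \eta=\frac{\nu}{2D},\quad S=\Big\lceil\frac4{\epsilon^2}\Big\rceil,\quad \alpha=\frac1{\sqrt S},\quad W=\Big\lceil\frac2R\log_2\frac3\nu\Big\rceil .$$

Assume the condition of Lemma 1. Fix a $\nu$-net $\mathcal Z$ inside the unit ball with at most $(3/\nu)^n$ points. Since $\lfloor2^b\rfloor\ge2^{b/2}$, a point of $\mathcal Z$ can be named by $W$ symbols.

> **Algorithm 1.** For $s=1,\dots,S$, every agent $i$ does the following.
>
> 1. Set $y_1=x(s)$ and $a_0=0$.
> 2. For $k=1,\dots,D$: query $y_k$, wait for $g_k\in\partial f_i(y_k)$, emit the symbol for $\widehat Q(g_k-a_{k-1})$, and set
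> $$a_k=a_{k-1}+\widehat Q(g_k-a_{k-1}),\qquad y_{k+1}=y_k+\eta a_k .$$
> 3. Let $h_i(s)$ be a point of $\mathcal Z$ nearest to $\bar a=\frac1D\sum_{k=1}^Da_k$.
> 4. Deliver $h_1(s),\dots,h_N(s)$ to all agents, one symbol at a time, by Lemma 2.
> 5. With $h(s)=\frac1N\sum_jh_j(s)$, set
> $$x(s+1)=\arg\min_{x\in\mathcal X}\{\alpha\langle h(s),x\rangle+V_\phi(x,x(s))\}.$$
>
> Output $\hat x=\frac1S\sum_{s=1}^Sx(s)$.

The mid-value $a_{k-1}$ is determined by the agent's own earlier symbols, so this is a scheme in the sense of Definition 1. The next lemma shows that the quantizer input stays in the unit ball and that the quantization errors are small on average.

**Lemma 3.** *For every choice of subgradients in Step 2, we have $\|g_k-a_{k-1}\|\le1$ and $\|a_k\|\le2$ for all $k$, and*

$$\frac1D\sum_{k=1}^D\|g_k-a_k\|^2\le2\nu^2 .$$

*Proof.* Put $v_k=g_k-a_{k-1}$ and $e_k=g_k-a_k=v_k-\widehat Q(v_k)$. Define $\Psi_0=0$ and

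$$\Psi_k=\|g_k\|^2-\|e_k\|^2=2\langle g_k,a_k\rangle-\|a_k\|^2\le1 .$$

For $k\ge2$ we have $y_k-y_{k-1}=\eta a_{k-1}$, so monotonicity gives $\langle g_k,a_{k-1}\rangle\ge\langle g_{k-1},a_{k-1}\rangle$. Hence

$$\|g_k\|^2-\|v_k\|^2=2\langle g_k,a_{k-1}\rangle-\|a_{k-1}\|^2\ge\Psi_{k-1}. \tag{4.1}$$

For $k=1$ both sides of (4.1) vanish. It follows that

$$\Psi_k-\Psi_{k-1}\ge\|v_k\|^2-\|e_k\|^2\ge0. \tag{4.2}$$

Thus $\Psi_k\ge0$, and (4.1) gives $\|e_k\|\le\|v_k\|\le1$. Therefore $\|a_k\|\le2$.

If $\|v_k\|<\nu$, then $\|e_k\|<\nu$. Otherwise (2.1) and (4.2) give $\kappa\|e_k\|^2\le\Psi_k-\Psi_{k-1}$. Summing over $k$, we obtain $\sum_k\|e_k\|^2\le D\nu^2+1/\kappa\le2D\nu^2$. ∎

**Lemma 4.** *For all $i$, $s$ and $z\in\mathcal X$,*

$$f_i(x(s))-f_i(z)\le\langle h_i(s),x(s)-z\rangle+10\nu. \tag{4.3}$$

*Proof.* Lemma 3 gives $\|y_k-x(s)\|\le2D\eta=\nu$. Hence

$$f_i(z)\ge f_i(y_k)+\langle g_k,z-y_k\rangle\ge f_i(x(s))+\langle g_k,z-x(s)\rangle-2\nu .$$

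The resulting bound also holds with $g_k$ replaced by $\bar g=\frac1D\sum_kg_k$. By Lemma 3, $\|\bar a-\bar g\|\le\sqrt2\nu$. Some point of $\mathcal Z$ is within $\nu$ of $\bar g$, so $\|h_i(s)-\bar g\|\le(2\sqrt2+1)\nu\le4\nu$. Now use $\|z-x(s)\|\le2$. ∎

**Remark 2.** The update of $a_k$ is ordinary differential coding, as in EF21 [9]. That a small perturbation can single out a small part of a subdifferential is classical in the theory of strongly exposed points [18]. The new step is to perturb along the quantized estimate itself, which makes $\Psi_k$ monotone.

## 5 Main Results

### 5.1 Convergence Analysis

**Theorem 1.** *Let Assumptions 1–3 hold, let $\epsilon\in(0,1)$, and let $\min\{n,b\}\ge4\log_2(20n/\epsilon)$. For every choice of subgradients, Algorithm 1 has error at most $\epsilon$ after*

$$S\big((\tau+1)D+N^2BW\big)$$

*rounds. With single-valued subgradient information, a scheme achieves the same error in $S(\tau+W+N^2BW)$ rounds.*

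*Proof.* Step 2 takes $(\tau+1)D$ rounds, and Step 4 takes $NW\cdot NB$ rounds. The standard mirror descent inequality [15], valid for any vectors $h(s)$ and any $z\in\mathcal X$, gives

$$\sum_{s=1}^S\langle h(s),x(s)-z\rangle\le\frac{V_\phi(z,x(1))}{\alpha}+\frac\alpha2\sum_{s=1}^S\|h(s)\|^2\le\sqrt S .$$

Averaging (4.3) over $i$ and $s$, we get $f(\hat x)-f(z)\le S^{-1/2}+10\nu\le\epsilon$.

In the single-valued case, replace Steps 1–3 by repeated queries, as in [6, 11]. The agent queries $x(s)$ in $W$ consecutive rounds. Let $h_i(s)$ be the point of $\mathcal Z$ nearest to the common answer, with a fixed rule for ties. The $k$th quantizer extracts the $k$th symbol of its name. This takes $\tau+W$ rounds, and (4.3) still holds. ∎

### 5.2 Lower Bound for Arbitrary Subgradients

Let $\mathcal X$ be the unit ball. Fix a network and a scheme with $T\ge1$ rounds, allowing the freedoms of Remark 1. Put

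$$J=NT+1,\qquad M=\lceil T/(\tau+1)\rceil,$$

and assume

$$n\ge3200\,J\ln(2J),\qquad b\ge2J. \tag{5.1}$$

For $j=1,\dots,M$, *batch $j$* consists of the queries answered in the rounds $t<T$ with $(j-1)(\tau+1)\le t<j(\tau+1)$. These queries were chosen no later than round $(j-1)(\tau+1)$. They are therefore determined by the symbols of earlier batches.

We use a resisting oracle in the sense of Nemirovski and Yudin [14], but leave parts of the subgradients undecided until the run ends. Fix a subspace $U$ of dimension $2J$. We maintain a shrinking subspace $H$, initially $U^\perp$. A *hidden vector* $\xi$ is described by a known part $p\perp H$ and a Borel set $C\subset H$. Its final value will be $p+\zeta$ for some $\zeta\in C$. There are three operations.

- **Create.** Start a hidden vector with $p=0$ and $C=\{\zeta\in H:\|\zeta\|^2\le2n\}$.
- **Quantize.** Suppose that the input of a known quantizer is a known affine function of one hidden vector. The quantizer splits its set $C$ into at most $2^b$ Borel cells. Replace $C$ by a cell of largest $\gamma_H$-measure and record the corresponding symbol.
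- **Reveal $y$.** If $y\perp H$, do nothing. Otherwise let $e$ be the normalized projection of $y$ onto $H$, and put $H'=H\cap e^\perp$. For each hidden vector choose a real number $z$, and replace $(p,C)$ by $(p+ze,C_z)$, where $C_z=\{\zeta\in H':ze+\zeta\in C\}$. Replace $H$ by $H'$, so that $y\perp H$.

Quantizing and revealing only discard possible final values. All recorded symbols thus remain correct, whichever final values are chosen for the individual hidden vectors.

**Lemma 5.** *The numbers $z$ can be chosen so that the following holds as long as at most $2J$ vectors have been revealed. Every hidden vector that has been quantized $k$ times satisfies*

$$\gamma_H(C)\,e^{-\|p\|^2/4}\ge2^{-kb-2J},\qquad \|p\|^2+\|\zeta\|^2\le2n\quad(\zeta\in C). \tag{5.2}$$

*Proof.* The second inequality holds at creation and is preserved. At creation, $\gamma_H(C)\ge1/2$ by Markov's inequality. Each quantization loses a factor of at most $2^b$.

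For a standard normal $z$, Fubini's theorem gives $\mathbb E\,\gamma_{H'}(C_z)=\gamma_H(C)$, while $\mathbb E\,e^{z^2/4}=\sqrt2$. Hence some $z$ satisfies

$$\gamma_{H'}(C_z)\,e^{-z^2/4}\ge\gamma_H(C)/\sqrt2 .$$

Since $\|p+ze\|^2=\|p\|^2+z^2$, each reveal loses a factor of at most $\sqrt2$. The product in (5.2) is therefore at least $2^{-1-kb-J}$. ∎

The next lemma says that coarsely quantized vectors can all be tilted in one common direction without changing any symbol.

**Lemma 6.** *Suppose that at most $2J$ vectors have been revealed. Consider at most $J$ hidden vectors, each quantized at most $L$ times, where $4^{LR}\le2J$. There are $w\in H$ with $\|w\|\le1$ and final values of these hidden vectors such that each satisfies*

$$\langle\xi,w\rangle\ge2^{-LR}\sqrt n/40 .$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Under (5.1), for every scheme on the unit ball and every network, there are a convex 1-Lipschitz function $F$ and a choice of subgradients such that, with $f_1=\dots=f_N=F$, the error is at least*

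$$\frac1{420}\max\Big\{M^{-1/2},\ \min\{1,(\Lambda M)^{-1/4}\}\Big\}.$$

*Proof.* In this proof $D\ge1$ is an integer to be chosen at the end. Put

$$R_1=\min\{1,R\},\qquad \sigma=\big(n\max\{1,DR_1\}\big)^{-1/2}.$$

*Step 1: construction.* We grow a tree of vectors of depth at most $D$. Its root is the zero vector, at depth 0.

At the start of batch $j$, reveal all its query points. Choose a unit vector $u_j\in U$ orthogonal to the queries of batches $1,\dots,j$ and to $u_1,\dots,u_{j-1}$. Let $\Pi_j$ be the orthogonal projection onto the current $H^\perp$. For every earlier node $g'$, the vector $\Pi_jg'$ is now known. So is $\langle g',y\rangle$ for every query $y$ of this batch.

Process the batch in order of time. For a query $y$, choose a node $g'$ that maximizes $\langle g',y\rangle$ among the root and the nodes created in earlier batches. If $g'$ has depth $D$, put $g=g'$. Otherwise create a child of $g'$,

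$$g=\Pi_jg'+D^{-1/2}u_j+\sigma\xi. \tag{5.3}$$

Here $\xi$ is a newly created hidden vector if the child has depth less than $D$, and $\xi=0$ if it has depth $D$.

The answer to $y$ is $g/3$. If $g$ has depth $D$, it is fully known and its symbol is determined. Otherwise obtain the symbol by quantizing $\xi$. Each hidden vector is quantized exactly once.

After batch $M$, choose $w$ and the final values by Lemma 6 with $L=1$. If $D=1$, there are no hidden vectors and we take $w=0$. The condition $4^R\le2J$ needed for $D>1$ is checked in Step 5.

All subgradients are now fixed, so the output $\hat x_1$ is determined. Choose a unit vector $u_0\in U$ orthogonal to $\hat x_1$, to all answered queries and to $u_1,\dots,u_M$. These are at most $2J-1$ constraints. Define

$$F(x)=\frac13\max\Big\{\langle u_0,x\rangle,\ \max_{g\text{ a non-root node}}\langle g,x\rangle\Big\}.$$

*Step 2: the answers are subgradients.* Let $y$ be a query of batch $j$, and let $m\ge0$ be the maximum found for it in Step 1. Every node created in batch $j$ or later has the same inner product with $y$ as its parent. Indeed, the projection in (5.3) fixes $y$, and the other two terms are orthogonal to $y$.

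Passing to an ancestor that existed before batch $j$, we see that every node has inner product at most $m$ with $y$. The node used for the answer attains $m$, and $\langle u_0,y\rangle=0\le m$. Hence the answer belongs to $\partial F(y)$. By induction on time, the constructed run is a run of the scheme on $F$.

*Step 3: the Lipschitz constant.* Consider a node $g$ of depth $k\ge1$. Suppose that the non-root nodes on its path were created in batches $j_1<\dots<j_k$, with vectors $\xi_1,\dots,\xi_k$ and current subspaces $H_1\supset\dots\supset H_k$. Iterating (5.3) gives

$$g=D^{-1/2}\sum_{l=1}^ku_{j_l}+\sigma\sum_{l=1}^{k-1}p_l+\sigma\xi_k, \tag{5.4}$$

where $p_l\in H_l\cap H_{l+1}^\perp$ is the known part of $\xi_l$ during batch $j_{l+1}$. All terms in (5.4) are mutually orthogonal. From (5.2) and $b\ge2J$,

$$\|p_l\|^2\le\min\{2n,\ 4(b+2J)\ln2\}\le6nR_1 .$$

Therefore $\|g\|^2\le1+6DR_1n\sigma^2+2n\sigma^2\le9$, and $F$ is 1-Lipschitz.

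*Step 4: the error.* Put

$$\bar u=M^{-1/2}\sum_{j=1}^Mu_j,\qquad x^\circ=-(u_0+\bar u+w)/\sqrt3 .$$

The three summands are orthogonal, so $x^\circ\in\mathcal X$. By (5.4), a node of depth $D$ satisfies $\langle g,u_0+\bar u+w\rangle=\sqrt{D/M}$. For any other non-root node, this inner product is at least $\sigma\langle\xi_k,w\rangle$. Since $F(\hat x_1)\ge\frac13\langle u_0,\hat x_1\rangle=0$, we obtain

$$F(\hat x_1)-F(x^\circ)\ge\frac1{3\sqrt3}\min\Big\{1,\ \sqrt{\frac DM},\ \frac{2^{-R}}{40\sqrt{\max\{1,DR_1\}}}\Big\}. \tag{5.5}$$

The last entry is absent when $D=1$.

*Step 5: choice of depth.* The choice $D=1$ gives the error $M^{-1/2}/(3\sqrt3)$. This proves the first bound, and also the second when $\Lambda\ge M$.

If $\Lambda<M$, then $4^R<M+1\le2J$. Take $D=\lceil\sqrt{M/\Lambda}\,\rceil\le2\sqrt{M/\Lambda}$, so that $\sqrt{D/M}\ge(\Lambda M)^{-1/4}$. The function $1-4^{-R}$ is concave and increasing, so $1-4^{-R}\ge\frac34R_1$, that is, $4^RR_1\le\frac43\Lambda$. Also, $DR_1<1$ is possible only if $R<1$. Hence

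$$4^R\max\{1,DR_1\}\le\max\{4,\tfrac43D\Lambda\}\le4\max\{1,\sqrt{\Lambda M}\}.$$

The last entry of (5.5) is thus at least $\frac1{80}\min\{1,(\Lambda M)^{-1/4}\}$. Since $240\sqrt3<420$, the theorem follows. ∎

**Remark 3.** The construction may return different subgradients at the same point. For schemes in which no agent repeats a query point, the information is automatically single-valued, so Theorem 2 holds for single-valued information as well.

The bound also persists, up to an arbitrarily small loss, for differentiable functions whose query points are subject to arbitrarily small adversarial perturbations. Indeed, the Moreau envelope $F_\lambda(x)=\min_z\{F(z)+\|x-z\|^2/(2\lambda)\}$ is convex, differentiable, 1-Lipschitz and within $\lambda/2$ of $F$. Each answer $g\in\partial F(y)$ equals $\nabla F_\lambda(y+\lambda g)$.

### 5.3 Lower Bound for Single-Valued Subgradients

**Lemma 7.** *Let $F(x)=\max_{1\le k\le m}\langle v_k,x\rangle$ with $\|v_k\|\le1$, let $Y$ be a finite set, and let $\delta>0$. There is a convex, 1-Lipschitz, infinitely differentiable function within $\delta$ of $F$ whose gradient at each $y\in Y$ is the first vector $v_k$ attaining $F(y)$.*

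*Proof.* For small $\lambda>0$, the first maximizer at each $y\in Y$ is the unique maximizer in $\max_k\{\langle v_k,y\rangle-k\lambda\}$. This perturbed function is therefore affine near each point of $Y$. Convolve it with a smooth probability density supported sufficiently close to the origin. ∎

**Theorem 3.** *Let (5.1) hold and let $0<\epsilon\le10^{-3}$. Suppose that on some network, a scheme on the unit ball has error at most $\epsilon$ for all infinitely differentiable functions satisfying Assumption 1. Then*

$$M+1\ge\frac1{\epsilon^2}\qquad\text{and}\qquad NT\ge\frac1{9R\epsilon^2}\log_2\frac1{125\epsilon}.$$

*Proof.* We give all agents the same maximum of linear functions and always answer with the first maximizer. By Lemma 7, such a run is reproduced by an infinitely differentiable function, with an arbitrarily small change of the error. Its error must therefore be at most $\epsilon$.

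The first inequality is the classical argument of [14], applied to batches. Choose $u_1,\dots,u_M,u_0$ as in Theorem 2 and use these vectors in this order. At a query of batch $j$, the vector $u_j$ and all later ones have inner product zero, so the first maximizer is already known. The value at $\hat x_1$ is nonnegative, and the minimum is at most $-(M+1)^{-1/2}$.

For the second inequality, fix an integer $L\ge0$ with $4^{LR}\le2J$. Process the $NT$ answers in order of time, revealing each query $y$ before answering it. If some existing vector has nonnegative inner product with $y$, answer with the first maximizer. Otherwise create, and answer with,

$$v=(u+\xi/\sqrt n)/\sqrt3 .$$

Here $\xi$ is a new hidden vector, and $u\in U$ is a unit vector orthogonal to all queries processed so far, including $y$, and to all earlier vectors $u$. In both cases, quantize the hidden vector of the answer. We have $\|v\|\le1$. Later vectors are orthogonal to $y$, so the answer remains the first maximizer.

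At the end, call a vector *heavy* if its hidden vector was quantized more than $L$ times. The number $k$ of heavy vectors is at most $NT/(L+1)$. Fix any final values for their hidden vectors, and reveal these values. At most $2NT$ vectors have now been revealed. Apply Lemma 6 to the remaining hidden vectors to obtain $w$.

The output $\hat x_1$ is now determined. Append, as the last vector, a unit $u_0\in U$ orthogonal to $\hat x_1$, to all answered queries and to all vectors $u$. Let $\bar u$ be $k^{-1/2}$ times the sum of the vectors $u$ belonging to heavy vectors, with $\bar u=0$ if $k=0$. Then $\sqrt3\langle v,u_0+\bar u+w\rangle$ equals $k^{-1/2}$ for heavy $v$ and is at least $2^{-LR}/40$ for all other vectors. Comparing $\hat x_1$ with $-(u_0+\bar u+w)/\sqrt3$ gives

$$3\epsilon\ge\min\Big\{\sqrt{\frac{L+1}{NT}},\ \frac{2^{-LR}}{40}\Big\}. \tag{5.6}$$

With $L=0$, this shows $NT\ge1/(9\epsilon^2)$. Now take $L=\lfloor R^{-1}\log_2\frac1{125\epsilon}\rfloor$. Then $4^{LR}\le(125\epsilon)^{-2}\le2J$, and the second entry in (5.6) exceeds $3\epsilon$. Hence $NT\ge(L+1)/(9\epsilon^2)$, which proves the claim. ∎

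### 5.4 How to Choose the Data Rate

Fix $R,\tau,N,B$. Let $T^*(\epsilon)$ be the least $T$ such that, in every sufficiently large dimension, some $T$-round scheme on the unit ball has error at most $\epsilon$ for all admissible functions, networks and subgradients. Define $T^*_{\rm sv}(\epsilon)$ in the same way for single-valued information.

**Corollary 1.** *For $0<\epsilon\le10^{-3}$, all $R>0$ and all $\tau\ge0$,*

$$T^*(\epsilon)=\Theta\Big(\frac{\tau+1}{\epsilon^2}\Big(1+\frac1{(4^R-1)\epsilon^2}\Big)\Big),\qquad T^*_{\rm sv}(\epsilon)=\Theta\Big(\frac1{\epsilon^2}\Big(\tau+1+\frac{\log_2(1/\epsilon)}R\Big)\Big),$$

*with constants depending only on $N$ and $B$.*

*Proof.* For fixed $R$, $T$ and $\epsilon$, the dimension conditions of Theorems 1–3 hold for all large $n$. The lower bounds follow from Theorems 2 and 3. Both force $M\ge2$, so that $T\ge(\tau+1)M/2$.

The upper bounds follow from Theorem 1 and the inequality

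$$R^{-1}\log_2(1/\epsilon)\le2+2/(\Lambda\epsilon^2).$$

This inequality is clear if $4^R\ge1/\epsilon$. Otherwise use $\Lambda\le R4^R\ln4\le2R/\epsilon$ and $\log_2(1/\epsilon)\le1/\epsilon$. ∎

Solving for $\epsilon$ with $\tau,N,B$ fixed gives the optimal dimension-free errors below.

| Levels per coordinate $2^R$ | Arbitrary subgradients | Single-valued subgradients |
|---|---|---|
| constant | $\Theta(T^{-1/4})$ | $\Theta(\sqrt{\ln T/T})$ |
| $T^{\rho}$ with fixed $0<\rho<1/2$ | $\Theta(T^{-1/4-\rho/2})$ | $\Theta(T^{-1/2})$ |
| at least $\sqrt T$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |

**Remark 4.** In Theorem 1 the network contributes only $O(\epsilon^{-2}\log(1/\epsilon))$ rounds. Thus, as $\epsilon\to0$ with the other parameters fixed, $T^*(\epsilon)$ is within an absolute constant factor of $(\tau+1)/((4^R-1)\epsilon^4)$.

The lower bound extends to finite private memory.

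**Corollary 2.** *Allow each agent an additional private register with at most $2^{nR'}$ states and a fixed initial state. The register is updated by a deterministic Borel function of its content, the record and the current subgradient, and all decisions may depend on it. If such protocols have error at most $A/\sqrt T$ on the unit ball for arbitrary subgradients in all large dimensions, and $T>(420A)^2$, then*

$$R+R'\ge\tfrac12\log_2T-2\log_2(420A).$$

*Proof.* Appending the register to each symbol gives a scheme of data rate $R+R'$. Theorem 2 and $M\le T$ yield $4^{R+R'}\ge T/(420A)^4$. ∎

**Remark 5.** With stepsize $(t+1)^{-1/2}$ and quantization parameter $n^{-1}(t+1)^{-1/2}$, the estimate in Theorem 1 of [1] is a dimension-free $O(1/\sqrt T)$ bound. Our results do not contradict that estimate, but show that it depends on the information carried by the mid-values. Suppose that the mid-values are encoded deterministically at a fixed rate, without private memory. To retain the guarantee, they and the cell indices together need $\frac12\log_2T-O(1)$ bits per coordinate. By Corollary 2, deterministic error feedback over a fixed-rate link needs a register of the same precision.

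## 6 Conclusion

We have determined the dimension-free complexity of distributed convex optimization over the Euclidean ball with delayed subgradients, for deterministic adaptive quantization without private memory. At a fixed data rate, the optimal convergence rate is $T^{-1/4}$ for arbitrary subgradients and $\sqrt{\ln T/T}$ for single-valued ones. Adaptation alone therefore gives exact convergence, but does not recover the rate available with randomization or error feedback. The sharp complexity outside the regime (5.1), and for functions that are Lipschitz in non-Euclidean norms, remains open.

## 7 Appendix

### A. Proof of Lemma 1

We construct a codebook containing 0 and let $\widehat Q(v)$ be a nearest codeword, with a fixed rule for ties. Then $\widehat Q$ is Borel and $\|v-\widehat Q(v)\|\le\|v\|$.

Put $\ell=\lceil\log_2(\sqrt n/\nu)\rceil+1$. The hypothesis gives $b\ge16$ and

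$$n\ell+1\le(n/\nu)^2\le2^{\min\{n,b\}/2}.$$

Take a $\delta$-net of the unit ball of $\mathbb R^m$ and dilate it by $2^{-j}$ for $0\le j<\ell$. The union has at most $\ell(3/\delta)^m$ points. It approximates every $v\in\mathbb R^m$ with $\nu/\sqrt n\le\|v\|\le1$ within $2\delta\|v\|$, as one sees by choosing $j$ with $2^{-j-1}<\|v\|\le2^{-j}$.

*Case $R\ge5$.* Take $m=n$ and $\delta=6\cdot2^{-R}$. Including 0, there are at most $(\ell+1)2^{b-n}\le2^b$ codewords. The squared error is at most $144\cdot4^{-R}\|v\|^2$. Since $4^R/144\ge1+4^R/200\ge1+\kappa$, we obtain (2.1).

*Case $R<5$.* Take $m=\lfloor b/8\rfloor$, so that $b/16\le m\le n$. Split the coordinates into $\lceil n/m\rceil\le\min\{n,32/R\}$ blocks of size at most $m$. On each block use the construction with $\delta=1/4$, extended by zero to the other coordinates. The union of these sets with $\{0\}$ has at most

$$n\ell\,12^m+1\le(n\ell+1)2^{b/2}\le2^b$$

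points.

Let $\nu\le\|v\|\le1$, and let $v'$ be the block of $v$ with largest norm. Then $\|v'\|\ge\nu/\sqrt n$ and $\|v'\|^2\ge R\|v\|^2/32$. Some codeword on this block is within $\|v'\|/2$ of $v'$, so

$$\|v-\widehat Q(v)\|^2\le\|v\|^2-\tfrac34\|v'\|^2\le\big(1-\tfrac{3R}{128}\big)\|v\|^2 .$$

By convexity, $\Lambda\le205R$ for $R\le5$. Thus $3R/128\ge\kappa$, and (2.1) follows. ∎

### B. Proof of Lemma 6

We use two standard results.

- *Urysohn's inequality* [16]. For a convex body $K\subset\mathbb R^d$, the average of $\sup_{\zeta\in K}\langle\zeta,\theta\rangle$ over unit vectors $\theta$ is at least $(\operatorname{vol}K/\omega_d)^{1/d}$, where $\omega_d$ is the volume of the unit ball.
- *Gaussian concentration* [17]. If $h$ is $a$-Lipschitz and $\Gamma$ is a standard Gaussian vector, then $\Pr\{h(\Gamma)\le\mathbb Eh(\Gamma)-\lambda\}\le e^{-\lambda^2/(2a^2)}$ for all $\lambda>0$.

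Put $r=LR$ and $d=\dim H\ge n-4J$. From (5.1) and $4^r\le2J$, we have

$$n\ge8J(1+r),\qquad n\ge1600\cdot4^r\ln(2J).$$

The first inequality gives $d\ge n/2$ and $nr+2J\le d(r+1)$.

Let $C$ be the set of one of the hidden vectors. By (5.2), $\gamma_H(C)\ge2^{-d(r+1)}$. The Gaussian density is at most $(2\pi)^{-d/2}$, and $\omega_d\le(2\pi e/d)^{d/2}$. Therefore

$$(\operatorname{vol}C/\omega_d)^{1/d}\ge2^{-r-1}\sqrt{d/e}.$$

Let $\Gamma$ be a standard Gaussian vector in $H$, and put $h_C(x)=\sup_{\zeta\in C}\langle\zeta,x\rangle$. Apply Urysohn's inequality to the closed convex hull of $C$. Since $\mathbb E\|\Gamma\|\ge\sqrt{d/2}$, we obtain

$$\mathbb E\,h_C(\Gamma)\ge\frac{2^{-r-1}d}{\sqrt{2e}}\ge\frac{2^{-r}n}{10}.$$

By (5.2), $h_C$ is $\sqrt{2n}$-Lipschitz. Hence

$$\Pr\Big\{h_C(\Gamma)\le\frac{2^{-r}n}{20}\Big\}\le\exp\Big(-\frac{4^{-r}n}{1600}\Big)\le\frac1{2J}.$$

Markov's inequality gives $\Pr\{\|\Gamma\|>2\sqrt n\}\le1/4$. By a union bound, some value of $\Gamma$ has norm at most $2\sqrt n$ and satisfies $h_C(\Gamma)>2^{-r}n/20$ for all the sets $C$.

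Put $w=\Gamma/(2\sqrt n)$. Each $C$ contains a point $\zeta$ with $\langle\zeta,w\rangle\ge2^{-r}\sqrt n/40$. Since $p\perp w$, the final value $\xi=p+\zeta$ has the required property. ∎

## References

[1] J. Liu, Z. Yu and D. W. C. Ho. Distributed constrained optimization with delayed subgradient information over time-varying network under adaptive quantization. arXiv:2106.08271, 2021.

[2] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. Distributed subgradient methods and quantization effects. *IEEE Conference on Decision and Control*, 2008.

[3] P. Yi and Y. Hong. Quantized subgradient algorithm and data-rate analysis for distributed optimization. *IEEE Transactions on Control of Network Systems* 1, 2014.

[4] T. T. Doan, S. T. Maguluri and J. Romberg. Fast convergence rates of distributed subgradient methods with adaptive quantization. *IEEE Transactions on Automatic Control* 66, 2021.

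[5] P. Mayekar and H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. *AISTATS*, 2020.

[6] J. Acharya, C. L. Canonne, P. Mayekar and H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.

[7] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[8] R. Islamov, Y. As and I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. *ICML*, 2025; arXiv:2505.06053.

[9] P. Richtárik, I. Sokolov and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[10] C.-Y. Lin, V. Kostina and B. Hassibi. Differentially quantized gradient methods. *IEEE Transactions on Information Theory* 68, 2022.

[11] A. Basu, H. Jiang, P. Kerger and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.

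[12] A. Basu, P. Kerger and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.

[13] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31, 2003.

[16] S. Artstein-Avidan, A. Giannopoulos and V. D. Milman. *Asymptotic Geometric Analysis, Part I*. American Mathematical Society, 2015.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*, 2nd edition. Springer, 1993.
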